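# The Price of an Unknown Transformation in Noisy Optimization of the Sphere

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much convergence speed is lost when a monotonic transformation of the noisy sphere is unknown. An evaluation at $x$ is a Bernoulli variable with mean $g(\|x-t\|)$, where $g$ is nondecreasing and constant beyond a known radius. The optimum $t$ lies in the unit ball, evaluations are allowed anywhere, and the dimension and confidence level are fixed. Suppose that some algorithm tailored to $g$ finds $t$ within distance $O(n^{-\alpha})$ from $n$ evaluations, with $\alpha>1/2$. We show that: (i) a single algorithm, knowing neither $g$ nor $\alpha$, reaches distance
$$O\big(n^{-1/2}(\log n/n)^{(2\alpha-1)/3}\big);$$
(ii) no algorithm can guarantee a better order on all such transformations, logarithm included. In particular, the rate $1/n$ becomes $n^{-5/6}(\log n)^{1/3}$. The lower bound holds with large noise, for continuous fitnesses that are exactly quadratic near the optimum.

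**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Theory

**Keywords:** Noisy optimization, adaptation, lower bounds, races

## 1. INTRODUCTION

This work concerns optimization problems in which each fitness call is costly and returns only a success or a failure. Runtime is the number of calls, and error is the distance from the recommended point to the optimum.

The success probability may be known to vary monotonically with the distance to the best parameter, while the form of this dependence is unknown. Without noise, such ignorance is harmless to a comparison-based algorithm, since an increasing transformation preserves comparisons. With noise, the transformation decides where evaluations are informative. We ask what it costs to find out.

### State of the art

Coulom, Rolet, Sokolovska and Teytaud [5], following [13], analyze the race-based algorithm R-EDA on Bernoulli fitnesses with mean $c+\lambda\|x-t\|^p$. Its error is $\tilde O(n^{-1/(2p)})$ for $c>0$ (large noise) and $\tilde O(n^{-1/p})$ for $c=0$ (small noise). For a general increasing transformation $g(\|x-t\|)$, their table records convergence, with neither a rate nor a lower bound. They stress that an improved algorithm ought to cover all cases without being tuned to any of them.

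Later work sharpened the rates for particular families. Decock and Teytaud [6] obtain nearly tight bounds for small noise under a locality assumption. For quadratics, sampling far from the optimum gives error $O(n^{-1/2})$ [14], even when only comparisons are used [3]. The benefit of symmetry for finite-difference methods goes back to Burkholder [2].

Adaptation to an unknown shape has been studied in neighboring models. In noisy root finding, where the relevant level of the function is given, adapting to the local exponent costs only logarithmic factors [16]. For cumulative regret, adapting to smoothness has a polynomial cost [8, 12].

The closest work concerns estimating the center of a symmetric density from independent samples. Compton and Valiant [4] show that the rate available for a known unimodal shape cannot always be attained adaptively. They, and Wang and Gao [15], give positive results under stronger shape constraints. Our lower bound shares with [4] the idea of hiding information in random steps, but must also defeat an algorithm that chooses where to sample.

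Let $\epsilon_g(m)$ be the best error attainable with $m$ evaluations when $g$ is known, and put
$$\psi_\alpha(n)=n^{-1/2}\left(\frac{\log n}{n}\right)^{(2\alpha-1)/3}.$$
In the model of Section 2 (fixed dimension, $g$ constant beyond a known radius, unrestricted sampling), we show that:

- for $\alpha>1/2$, every algorithm has error $\Omega(\psi_\alpha(n))$ for infinitely many $n$ on some fixed fitness with $\epsilon_g(m)=O(m^{-\alpha})$, and the corresponding minimax bound holds for all large $n$ (Theorem 3);
- for any fixed $A$, an algorithm that does not know $g$ has error $O(\sqrt{m/n}\,\epsilon_g(m)+n^{-A})$, where $m$ is of order $(n/\log n)^{2/3}$, provided that $\epsilon_g(m)\le1/3$ (Theorem 8);
- consequently, one algorithm attains $\psi_\alpha$ for all $\alpha\ge1/2$ at once (Corollary 9).

Thus two thirds of the gain in exponent over $1/2$ can be guaranteed without knowing $g$, and no more. To our knowledge, neither bound was known for any $\alpha>1/2$.

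## 2. FRAMEWORK

Fix a dimension $D\ge1$ and a radius $R\ge6$; the value 6 is only a convenience. Let $\mathcal G$ be the set of nondecreasing functions $g:[0,\infty)\to[0,1]$ that are constant on $[R,\infty)$. Continuity is not assumed. Balls $B(z,\rho)$ are closed and Euclidean.

An instance is a pair $(g,t)$ with $g\in\mathcal G$ and $t\in B(0,1)$. An evaluation at $x\in\mathbb R^D$ returns a fresh Bernoulli variable with mean $g(\|x-t\|)$. An algorithm knows $D$, $R$ and its budget $n$, may be randomized, chooses its points sequentially, and outputs $\hat t_n$. Unlike R-EDA, it may sample outside the region known to contain the optimum.

The *tailored error* $\epsilon_g(m)$ is the infimum of all $\epsilon$ for which some algorithm with budget $m$, designed with full knowledge of $g$, satisfies
$$P_{g,t}(\|\hat t_m-t\|\le\epsilon)\ge3/4\qquad\text{for all }t\in B(0,1).$$

To treat small and large noise together, we measure a probability $p$ by its *angle* $\theta(p)=\arcsin\sqrt p$, and write $\phi=\theta\circ g$. An interval $[u,v]$ is an *$\eta$-ramp* if $\phi(v)-\phi(u)\ge\eta$.

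If $d=\theta(p)-\theta(q)$, the Hellinger affinity of the two Bernoulli laws is
$$\sqrt{pq}+\sqrt{(1-p)(1-q)}=\cos d.$$
Their Kullback–Leibler divergence is therefore at least $-2\log\cos d\ge d^2$. By Chernoff's bound, the mean $\hat p$ of $N$ draws with parameter $p$ satisfies, for either sign and every $\xi>0$,
$$P\big(\pm(\theta(\hat p)-\theta(p))\ge\xi\big)\le e^{-N\xi^2}.\tag{1}$$

We use the following stopped form of Le Cam's standard argument.

**LEMMA 1. (Changing the fitness)** *Let $P_0,P_1$ be the laws of the run of an algorithm with finite budget on two mean functions $f_0,f_1$. Let*
$$S=\sum_k\big(\theta(f_0(x_k))-\theta(f_1(x_k))\big)^2,$$
*where the $x_k$ are the evaluated points. For every event $E$ and every $\kappa\in(0,1]$,*
$$P_1(E)\le P_0(E)+P_0(S>\kappa)+\sqrt\kappa.$$

**Proof of Lemma 1.** Abort the run just before any evaluation that would take the partial sum above $\kappa$. For a fixed random seed, the aborted algorithm is a finite binary tree. Write $d_k$ for the differences of angles along a branch. By induction from the leaves, the affinity of the two leaf distributions is at least the minimum over branches of $\prod_k\cos d_k$, hence at least $1-\kappa/2$. Their total variation distance is at most $\sqrt{1-(1-\kappa/2)^2}\le\sqrt\kappa$. Apply this to $E\cup\{S>\kappa\}$, which the aborted run determines, and average over the seed. $\square$

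### Races

A known ramp can be used to locate the optimum. We race two opposite arms whose positions are randomized across the ramp, and shrink each coordinate interval by a factor $3/4$, as R-EDA does.

**LEMMA 2. (Racing across a ramp)** *Suppose we are given a ball $B(z,\rho)$ containing $t$, a number $\eta>0$, and an $\eta$-ramp $[u,v]$ with $u\ge5\rho$. Put $W=v-u+5\rho$. For $0<\rho'\le\rho$ and $\delta'\in(0,1)$, one can find a point within $\rho'$ of $t$, with probability at least $1-\delta'$, using at most*
$$C_1\left(\frac{W}{\eta\rho'}\right)^2\log\frac2{\delta'}$$
*evaluations. Here $C_1$ depends only on $D$, and nothing else about $g$ need be known.*

**Proof of Lemma 2.** Fix a coordinate $i$. Let $\tau=(t-z)_i$, and let $d\le\rho$ be the distance from $t$ to the line $z+\mathbb Re_i$. Put $\tilde g(y)=g(\sqrt{y^2+d^2})$. This function is even, and for $y\ge0$ it is nondecreasing with $g(y)\le\tilde g(y)\le g(y+\rho)$.

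For $s\in[-\rho,\rho]$, a pull of the right or left arm evaluates $z+(s+U)e_i$ or $z+(s-U)e_i$, with a fresh $U$ uniform on $[u-3\rho,v+2\rho]$. The arms are Bernoulli with means $\mu(s-\tau)$ and $\mu(\tau-s)$, where
$$\mu(y)=\frac1W\int_{u-3\rho+y}^{v+2\rho+y}\tilde g,\qquad |y|\le2\rho.$$
The lower limit is nonnegative. The function $\mu$ is Lipschitz, and almost everywhere $\mu'(y)=(q-p)/W$, where
$$p=\tilde g(u-3\rho+y)\le g(u),\qquad q=\tilde g(v+2\rho+y)\ge g(v),\qquad p\le\mu(y)\le q.$$
In particular, $\mu$ is strictly increasing, so $0<\mu(y)<1$ for $|y|<2\rho$.

The average of a nonnegative concave function on an interval is at least half its maximum. Hence
$$q-p=\int_{\theta(p)}^{\theta(q)}\sin2a\,da\ge\frac\eta2\sin\big(2\theta(\mu(y))\big).$$
Since $\theta'=1/\sin2\theta$, we get $(\theta\circ\mu)'\ge\eta/(2W)$ almost everywhere. Thus the right arm's angle minus the left arm's angle has the sign of $s-\tau$, and absolute value at least $\eta|s-\tau|/W$.

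Start from the interval $[-\rho,\rho]$. Put $\ell_j=(3/4)^j\rho$, and let $J$ be the first index with $\ell_J\le\rho'/\sqrt D$. At stage $j=0,\dots,J-1$, the interval has half-length $\ell_j$. Take $s$ to be its midpoint and pull each arm
$$\left\lceil\left(\frac{4W}{\eta\ell_j}\right)^2\log\frac{2^{J-j+1}D}{\delta'}\right\rceil$$
times. Delete the outer quarter on the side of the arm with larger empirical mean, breaking ties arbitrarily.

If $\tau$ is in an outer quarter, the two angles differ by at least $\eta\ell_j/(2W)$. By (1), $\tau$ is then deleted with probability at most $2^{j-J}\delta'/D$. Summing over stages and coordinates, the final midpoints give the required point with probability at least $1-\delta'$.

Each quantity inside a ceiling exceeds 1, and $\ell_j\ge(4/3)^{J-1-j}\rho'/\sqrt D$ for $j<J$. Summing over $j$ and the coordinates gives the stated cost. $\square$

We also need noisy binary search, in the model of Karp and Kleinberg [10]. The following is Theorem 1.1 of Gretta and Price [7], with target $1/2$ and tolerance $1/8$.

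**Noisy binary search.** *Given $I$ coins with head probabilities $0=p_1\le\dots\le p_I=1$ and $0<\delta'<1/2$, one can find, with probability at least $1-\delta'$ and $O(\log(I/\delta'))$ flips, an index $i$ such that $p_i<5/8$ and $p_{i+1}>3/8$.*

## 3. LOWER BOUND

This section constructs transformations that are easy when known, but whose most informative radius cannot be found in time.

**THEOREM 3. (Lower bound)** *Let $\alpha>1/2$. There is a class $\mathcal H_\alpha\subset\mathcal G$ of continuous functions with values in $[1/4,3/4]$, strictly increasing on $[0,R]$ and equal to $1/4+r^2/(4R^2)$ on $[0,5]$, with the following properties.*

*(a) There is $C_0=C_0(D,\alpha)$ such that $\epsilon_g(m)\le C_0m^{-\alpha}$ for all $g\in\mathcal H_\alpha$ and $m\ge1$.*

*(b) For every $\delta\in(0,1)$ there is $c=c(D,\alpha,\delta)>0$ such that, for all sufficiently large $n$, every algorithm satisfies*
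$$P_{g,t}\big(\|\hat t_n-t\|\le c\,\psi_\alpha(n)\big)\le\delta\tag{2}$$
*for some $g\in\mathcal H_\alpha$ and $t\in B(0,1)$.*

*(c) For every algorithm, there is one such pair $(g,t)$ for which (2) holds for infinitely many $n$.*

**The construction.** Put $\beta=2\alpha>1$. Take $M_0=1$, any integer $M_1\ge2$, and $M_{k+1}=M_k^2$ for $k\ge1$. Let $w_k=M_k^{-\beta}$.

Generation $k$ consists of $M_k$ disjoint half-open intervals of length $w_k$, called *steps*. One of them is *marked*. Generation 0 is the marked step $[5,6)$. To form generation $k$, give each step of generation $k-1$ exactly $b=M_k/M_{k-1}$ children, as follows.

- If the marked step starts at $a$, its children start at $a+i^\beta w_k$ for $0\le i<b$. They are disjoint and lie in their parent, because $i^\beta+1\le(i+1)^\beta$ and $b^\beta w_k=w_{k-1}$.
- Each unmarked step is cut into $b$ equal *cells*. In each cell, fix $K=\lfloor b^{\beta-1}\rfloor$ disjoint half-open *slots* of length $w_k$. One slot per cell, chosen uniformly and independently, becomes a child.

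In generation 1, mark the first step. In generation $k\ge2$, choose one of the cells uniformly and independently, and mark the child it contains.

Let $G_k$ be the distribution function of the uniform law on the steps of generation $k$. It is $M_k^{\beta-1}$-Lipschitz. Each of these steps keeps mass $1/M_k$ in all later generations. Therefore $G_k$ converges uniformly to a continuous distribution function $G$, and for $k\ge1$,
$$|G-G_k|\le\begin{cases}1/M_k&\text{on the marked step of generation }k,\\ 1/M_k^2&\text{elsewhere.}\end{cases}\tag{3}$$
For the second line, note that $G=G_k$ outside the steps of generation $k$, and that both give mass $1/M_{k+1}$ to every cell of an unmarked step.

Define
$$g(r)=\frac14+\frac14\min(r/R,1)^2+\frac14G(r),$$
and define $g_k$ in the same way from $G_k$. Let $\mathcal H_\alpha$ contain all possible outcomes $g$, for all choices of $M_1$. Since $1\le\theta'\le2$ on $[1/4,3/4]$, the function $\phi_k=\theta\circ g_k$ is $M_k^{\beta-1}$-Lipschitz, and $|\phi-\phi_k|\le|G-G_k|$.

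An algorithm needs about $M_k^2$ evaluations inside the marked step to notice its shape. There are about $M_k$ cells to try, and locating the step within one cell already costs about $M_k^2\log M_k$ evaluations. The next lemma makes this precise by a Fano-type argument.

**LEMMA 4. (The marked step is rarely visited)** *Let $\kappa\in(0,1)$ and $\gamma=\kappa(\beta-1)/16$. Let $k\ge2$, $M=M_k$ and $n\le\gamma M^3\log M$. Run an algorithm with budget $n$ on $(g_k,t)$, with $t$ fixed. Let $H$ count the evaluations for which $\|x-t\|$ lies in the marked step of generation $k$. If $M$ is large enough in terms of $\beta$ and $\kappa$, then*
$$P(H>\kappa M^2)\le\kappa,$$
*where the probability includes the random construction.*

**Proof of Lemma 4.** Condition on the generations before $k$. Here $b=\sqrt M$, so there are $Q=M-\sqrt M\ge M/2$ cells. For cell $j$, let $Z_j$ be its chosen slot. Let $N_j$ and $H_j$ count the evaluations whose radius lies in the cell and in $Z_j$, respectively. The function $g_k$ does not depend on the mark of generation $k$, so
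$$P(H>\kappa M^2)=\frac1Q\sum_jP(H_j>\kappa M^2).\tag{4}$$

Fix $j$, and regard $P$ as the joint law of the slots and the run. Define $P'$ by drawing the slots in the same way, but answering evaluations as though $Z_j$ were the first slot of its cell. The two mean functions differ only in cell $j$, and by at most $1/(4M)$. The Bernoulli divergence is at most $(p-q)^2/(q(1-q))$, so the chain rule gives
$$\mathrm{KL}(P\|P')\le\mathbb EN_j/M^2,$$
with the expectation taken under $P$.

Consider the event
$$E_j=\{H_j>\kappa M^2,\ N_j\le\kappa M^2\sqrt K\}.$$
Under its second condition, at most $\sqrt K$ slots of the cell receive more than $\kappa M^2$ evaluations. Under $P'$, the slot $Z_j$ is uniform and independent of the run. Hence $P'(E_j)\le K^{-1/2}$.

Data processing gives $\mathrm{KL}(P\|P')\ge P(E_j)\log\sqrt K-\log2$. Together with Markov's inequality for $N_j$, this yields
$$P(H_j>\kappa M^2)\le\frac{2\,\mathbb EN_j/M^2+2\log2}{\log K}+\frac{\mathbb EN_j}{\kappa M^2\sqrt K}.$$
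The average of $\mathbb EN_j$ over the cells is at most $2n/M\le2\gamma M^2\log M$. Thus (4) is at most
$$\frac{4\gamma\log M+2\log2}{\log K}+\frac{2\gamma\log M}{\kappa\sqrt K}.$$
Since $K=\lfloor M^{(\beta-1)/2}\rfloor$, this tends to $8\gamma/(\beta-1)=\kappa/2$ as $M\to\infty$. $\square$

**Proof of Theorem 3.** *Part (a).* Given $0<h\le1$, choose $k\ge1$ with $w_k\le h\le w_{k-1}$. Let $a\ge5$ be the left end of the marked step of generation $k-1$. Its first $i=\lfloor M_kh^{1/\beta}\rfloor\ge1$ children lie in $[a,a+h]$. Therefore
$$\phi(a+h)-\phi(a)\ge\frac{i}{4M_k}\ge\frac{h^{1/\beta}}8.$$

An algorithm that knows $g$ knows these ramps. Starting from $B(0,1)$, it applies Lemma 2 for $j=0,\dots,J-1$, with $h=\rho=2^{-j}$, $\rho'=\rho/2$ and $\delta'=2^{j-J-2}$. It reaches error $2^{-J}$ with probability at least $3/4$, at cost
$$O\Big(\sum_{j<J}2^{j/\alpha}(J-j+3)\Big)=O(2^{J/\alpha}).$$
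The constants depend only on $D$ and $\alpha$. Together with $\epsilon_g(m)\le1$, this proves (a).

*An average bound.* Put $\kappa=(\delta/10)^2$, and take $k$, $M$ and $n\ge1$ as in Lemma 4, with $M$ large. Draw $t$ uniformly from $[0,1/D]^D\subset B(0,1)$, independently of $g$. Partition this cube into equal subcubes of side $s\in[s_0/2,s_0]$, where
$$s_0=M^{1-\beta}\sqrt{\kappa/(Dn)}.$$
Let $z$ be the center of the subcube containing $t$, and let $E=\{\|\hat t_n-t\|\le\kappa s/2\}$. We bound the average probability of $E$ on three instances in turn.

On $(g_k,z)$, the run is independent of $t$ given $z$. So $E$ has average probability at most $\kappa^D\le\kappa$.

Between $(g_k,z)$ and $(g_k,t)$, the sum in Lemma 1 always satisfies $S\le nM^{2\beta-2}Ds^2\le\kappa$. Passing to $(g_k,t)$ therefore adds at most $\sqrt\kappa$.

Between $(g_k,t)$ and $(g,t)$, inequality (3) gives $S\le H/M^2+n/M^4$. The last term is at most $\kappa$ for large $M$. By Lemma 4, the average probability on $(g_k,t)$ that $S>2\kappa$ is at most $\kappa$. Passing to $(g,t)$ therefore adds at most $\kappa+\sqrt{2\kappa}$.

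The total is at most $5\sqrt\kappa=\delta/2$. With $c_1=\kappa^{3/2}/(4\sqrt D)$, we have proved
$$\mathbb E_{g,t}\,P_{g,t}\Big(\|\hat t_n-t\|\le c_1M^{1-\beta}/\sqrt n\Big)\le\delta/2.\tag{5}$$

*Part (b).* Given $n$, take $k=2$ and the smallest $M_1\ge2$ for which $M=M_1^2$ satisfies $n\le\gamma M^3\log M$. Then $M$ is of order $(n/\log n)^{1/3}$. The radius in (5) is at least $c\,\psi_\alpha(n)$, and some pair $(g,t)$ does no better than the average.

*Part (c).* Fix $M_1=2$ and put $n_k=\lfloor\gamma M_k^3\log M_k\rfloor$. Again $M_k$ is of order $(n_k/\log n_k)^{1/3}$, and the law of $(g,t)$ is now the same for all $k$. Let $p_k(g,t)$ be the left side of (2) at $n=n_k$. For $c$ small enough, (5) and Fatou's lemma give $\mathbb E\liminf_kp_k\le\delta/2$. Hence some pair has $p_k\le\delta$ infinitely often. $\square$

The last step is the usual way of passing from a random construction to a bound for one fixed instance; see, for example, [1].

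## 4. UPPER BOUNDS

We now match Theorem 3 with an algorithm that searches for a steep ramp and then races across it. Fix an integer $A\ge1$ and $\delta\in(0,1)$. Unless stated otherwise, constants and the meaning of "large $n$" depend only on $D,R,A,\delta$. Put
$$\eta=C_2(\log n/n)^{1/3},\qquad C_3=\sqrt{18AC_1\log(24A/\delta)},$$
where $C_2$ is fixed in Lemma 7.

> **Algorithm 1.** Start with $B(z,\rho)=B(0,1)$. Repeat the following $6A$ times.
>
> 1. Replace the ball by the output of $\mathrm{Grid}(z,\rho)$.
> 2. Let $[u,v]$ be the output of $\mathrm{Scan}(z,\rho)$.
> 3. Put $\rho'=C_3(v-u+5\rho)/(\eta\sqrt n)$. If $\rho'<\rho$, apply Lemma 2 with $\delta'=\delta/(12A)$, and replace the ball by the ball of radius $\rho'$ around its output.
>
> Stop early if $\rho\le n^{-A}$ after any step, or if a procedure returns nothing. Return the current ball, and recommend its center.

Scan looks for a ramp along a ray outside the current ball. Grid deals with ramps too close to the optimum to be seen from that ray. Both are defined below. We first show that a small tailored error forces a suitable ramp to exist.

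**LEMMA 5. (A fast algorithm implies a ramp)** *There is $c_0=c_0(D)>0$ with the following property. If $2\epsilon_g(m)<\Lambda\le1$, then there are an integer $j\ge0$ and a number $u\ge\sigma:=2^{-j}\Lambda$ such that*
$$\phi(u+\sigma)-\phi(u)\ge\frac{c_0\,2^{jD/2}}{(j+1)^2\sqrt m}.\tag{6}$$
*The right side is always at least $c_0/(7\sqrt m)$.*

**Proof of Lemma 5.** Define $c_0$ by $2^{D+2}c_0^2=10^{-3}$, and suppose that (6) fails for all admissible $j,u$. Put $g_0(r)=g(\max(r,\Lambda))$ and $\phi_0=\theta\circ g_0$. Draw $t$ uniformly from $B(0,\Lambda)$.

Fix $x$ and write $r=\|x-t\|$, which is almost surely positive. Then
$$|\phi(r)-\phi_0(\|x\|)|\le|\phi_0(r)-\phi_0(\|x\|)|+\sum_{j\ge1}\big(\phi(2^{1-j}\Lambda)-\phi(2^{-j}\Lambda)\big)\mathbf 1_{\{r<2^{1-j}\Lambda\}}.$$
The first term on the right is at most $c_0/\sqrt m$, by the failure of (6) for $j=0$. The $j$th indicator has probability at most $2^{(1-j)D}$. By Minkowski's inequality, the $L^2$ norm of the left side is at most
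$$\frac{c_02^{D/2}}{\sqrt m}\sum_{j\ge0}(j+1)^{-2}\le\frac{c_02^{1+D/2}}{\sqrt m}.$$

Take any algorithm with budget $m$, and compare $f_0=g_0(\|\cdot\|)$ with $f_1=g(\|\cdot-t\|)$. On $f_0$ the run is independent of $t$. Hence $\mathbb ES\le10^{-3}$, and the output is within $\Lambda/2$ of $t$ with probability at most $2^{-D}$. By Markov's inequality and Lemma 1 with $\kappa=10^{-2}$, the average probability of this event on $f_1$ is at most $2^{-D}+0.1+0.1<3/4$. This contradicts $\epsilon_g(m)<\Lambda/2$.

The last assertion follows from $2^{j/2}/(j+1)^2\ge1/7$. $\square$

**The procedure Grid.** Put $N=n^{3/4}$. For every integer $l\ge0$ with $2^{lD}\le N$, take a $2^{-l}\rho$-net of $B(z,16\rho)$ with $O(2^{lD})$ points. Evaluate each point $\lceil N2^{-lD}\rceil$ times, and put
$$\xi_l=\sqrt{2^{lD+1}\log n/N}.$$
Call a pair $(x,x')$ in this net *separated* if the empirical angle at $x'$ exceeds that at $x$ by more than $2\xi_l$. As in R-EDA, each such pair defines a halfspace. Let
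$$V=\{y\in B(z,\rho):\|y-x\|\le\|y-x'\|\text{ for all separated pairs }(x,x')\}.$$
Return the smallest ball containing $V$, or nothing if $V$ is empty. The cost is $O(N\log n)$, which is at most $n/(18A)$ for large $n$.

**LEMMA 6. (The ramp becomes visible)** *Let $n$ be large and $t\in B(z,\rho)$. With probability at least $1-1/n$, both of the following hold.*

*(i) Grid returns a ball containing $t$, with radius $\rho_1\le\rho$.*

*(ii) If (6) holds with $m\le n^{2/3}$, $\Lambda\ge\rho$ and $u\ge\sigma=2^{-j}\Lambda$, then $u\ge7\rho_1$.*

**Proof of Lemma 6.** There are $O(N)$ net points in all. By (1), with probability $1-O(N/n^2)\ge1-1/n$, every empirical angle is within the corresponding $\xi_l$ of its true value. Assume this event. In each separated pair, $x$ has smaller mean fitness than $x'$, so it is closer to $t$. Thus $t\in V$, proving (i).

For (ii), we may assume $u<7\rho$. Let $\Delta$ be the left side of (6). Since $\Delta\le\pi/2$, we have $j=O(\log n)$ and $2^{jD}=O(n^{2/3}\log^4n)$. So the net with $l=j+5$ is among those used. Its mesh is at most $\sigma/32$, and
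$$\xi_l/\Delta=O\big(\sqrt{m/N}\log^{5/2}n\big)=o(1).$$
Cut $[u,u+\sigma]$ into 16 equal parts. On one of them, say $[r,r+\sigma/16]$, the function $\phi$ rises by at least $\Delta/16>4\xi_l$.

Let $y=t+d\nu$ with $\|\nu\|=1$ and $d>\sigma/7$. The points
$$t-(r-\sigma/32)\nu\qquad\text{and}\qquad t+(r+3\sigma/32)\nu$$
lie in $B(z,16\rho)$. Choose net points $x$ and $x'$ within $\sigma/32$ of them, respectively. Then $\|x-t\|\le r$ and $\|x'-t\|\ge r+\sigma/16$, so the pair is separated. However,
$$\|y-x\|-\|y-x'\|\ge d+r-\frac{3\sigma}{32}-\Big|r+\frac{3\sigma}{32}-d\Big|=\min\Big(2d-\frac{3\sigma}{16},\,2r\Big)>0.$$
Hence $y\notin V$. It follows that $V\subset B(t,\sigma/7)$, and $\rho_1\le\sigma/7\le u/7$. $\square$

**The procedure Scan.** Put $r_i=(6+i)\rho$ and $x_i=z+r_ie_1$ for $0\le i\le I=\lceil R/\rho\rceil$. A *level* is a multiple of $\eta$ in $[0,\pi/2]$.

For each level $s$, define coin $i$ as follows: evaluate $x_i$ afresh $\lceil2/\eta^2\rceil$ times, and report heads if the empirical angle is at least $s$. Add a coin $-1$ that always gives tails and a coin $I+1$ that always gives heads. Run noisy binary search with failure probability $n^{-2}$, and call its output $i(s)$.

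Whenever $s$ and $s+3\eta$ are levels with $i(s)\ge0$ and $i(s+3\eta)<I$, form the candidate interval
$$[\,r_{i(s)}-\rho,\ r_{i(s+3\eta)+1}+\rho\,].$$
Return the shortest nonempty candidate, or nothing if there is none.

**LEMMA 7. (Finding a ramp)** *For a suitable $C_2$, large $n$ and $n^{-A}<\rho\le1$, Scan uses at most $n/(18A)$ evaluations. If $t\in B(z,\rho)$, then with probability at least $1-1/n$ both of the following hold.*

*(i) Every candidate is an $\eta$-ramp whose left end is at least $5\rho$.*

*(ii) If there is a $6\eta$-ramp $[u,v]$ with $u\ge7\rho$, some candidate has length at most $v-u+6\rho$.*

**Proof of Lemma 7.** There are $O(1/\eta)$ levels. Each requires $O(\log n)$ flips, and each flip costs $O(\eta^{-2})$ evaluations. The total is $O(n/C_2^3)$, which fixes $C_2$.

The angles $F_i=\phi(\|x_i-t\|)$ are nondecreasing in $i$, so the head probabilities are too. Moreover,
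$$\phi(r_i-\rho)\le F_i\le\phi(r_i+\rho).\tag{7}$$
By (1), coin $i$ gives heads with probability at most $e^{-2}$ if $F_i\le s-\eta$, and at least $1-e^{-2}$ if $F_i\ge s+\eta$. Set $F_{-1}=-\infty$ and $F_{I+1}=+\infty$. With probability at least $1-1/n$ all searches succeed, and then every level satisfies
$$F_{i(s)}<s+\eta,\qquad F_{i(s)+1}>s-\eta.\tag{8}$$
By (7) and (8), $\phi$ is below $s+\eta$ at the left end of a candidate and above $s+2\eta$ at its right end. Since $r_0-\rho=5\rho$, this proves (i).

For (ii), take the level $s\in[\phi(u)+\eta,\phi(u)+2\eta)$. Then
$$F_0\le\phi(u)\le s-\eta,\qquad s+4\eta<\phi(v)\le F_I.$$
So $s+3\eta$ is a level, and by (8) both $i=i(s)$ and $i'=i(s+3\eta)$ lie in $\{0,\dots,I-1\}$. From (7) and (8), $\phi(r_{i+1}+\rho)>\phi(u)$ and $\phi(r_{i'}-\rho)<\phi(v)$. Hence $r_{i+1}+\rho>u$ and $r_{i'}-\rho<v$. The candidate for $s$ therefore lies in $[u-3\rho,v+3\rho]$. $\square$

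**THEOREM 8. (Comparison with the best tailored algorithm)** *There are $c,C,n_0>0$, depending only on $D,R,A,\delta$, with the following property. Let $n\ge n_0$ and $m=\lfloor c(n/\log n)^{2/3}\rfloor$. On every instance with $g\in\mathcal G$ and $t\in B(0,1)$, Algorithm 1 uses at most $n$ evaluations. With probability at least $1-\delta$, it returns a ball that contains $t$ and, if $\epsilon_g(m)\le1/3$, has radius at most*
$$\max\Big(n^{-A},\ C\sqrt{m/n}\;\epsilon_g(m)\Big).$$

**Proof of Theorem 8.** By the choice of $C_3$, step 3 costs at most $n/(18A)$ evaluations. So does each of the other steps, and the total is at most $n$.

Apply Lemmas 6, 7 and 2 in turn, conditionally on the past. Their conclusions hold in all rounds, except with probability at most
$$6A\Big(\frac2n+\frac{\delta}{12A}\Big)\le\delta.$$
Assume that they hold. Then every ball contains $t$, and the radii never increase.

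Take $m=\lfloor(c_0/(42\eta))^2\rfloor$. It has the stated form, and $1\le m\le n^{2/3}$ for large $n$. Suppose that $\epsilon:=\epsilon_g(m)\le1/3$. Consider a round starting with radius $\rho>0$, and put $\Lambda=\max(\rho,3\epsilon)$.

Lemma 5 gives an interval $[u,u+\sigma]$, with $\sigma\le\Lambda$, on which $\phi$ rises by at least $c_0/(7\sqrt m)\ge6\eta$. After Grid, the radius $\rho_1$ satisfies $u\ge7\rho_1$. If $\rho_1\le n^{-A}$, we are done. Otherwise Scan returns an $\eta$-ramp of length at most $\sigma+6\rho_1$. The radius at the end of the round is therefore at most
$$\frac{C_3(\sigma+11\rho_1)}{\eta\sqrt n}\le q\max(\rho,3\epsilon),\qquad q=\frac{12C_3}{\eta\sqrt n}.$$
Here $q=O(\sqrt{m/n})$, and $q\le n^{-1/6}$ for large $n$. By induction, the radius after $k$ rounds is at most $\max(q^k,3q\epsilon)$, unless the algorithm has stopped with radius at most $n^{-A}$. Take $k=6A$. $\square$

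**COROLLARY 9. (The optimal rate without knowledge of $g$)** *Fix $D,R,\delta$. There is one algorithm such that, for all $\alpha\ge1/2$ and $L>0$, all $g\in\mathcal G$ satisfying $\epsilon_g(m)\le Lm^{-\alpha}$ for every $m\ge1$, and all $t\in B(0,1)$,*
$$P_{g,t}\big(\|\hat t_n-t\|\le C\psi_\alpha(n)\big)\ge1-\delta\qquad(n\ge n_1).$$
*The constants $C,n_1$ depend only on $D,R,\delta,\alpha,L$. For $\alpha>1/2$ and $L\ge C_0(D,\alpha)$, the rate $\psi_\alpha$ cannot be replaced by any $o(\psi_\alpha)$, even if the algorithm knows $\alpha$ and $L$ and the constants may depend on $(g,t)$.*

**Proof of Corollary 9.** For each $A\ge1$, run Algorithm 1 with budget $\lfloor n2^{-A}\rfloor$ and failure probability $\delta2^{-A}$, provided that this budget reaches the corresponding $n_0$. Recommend the center of the smallest ball returned. With probability at least $1-\delta$, the conclusion of Theorem 8 holds for all these runs.

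For large $n$, the run with $A=\lceil\alpha\rceil$ takes place and has $\epsilon_g(m)\le1/3$. Its radius is
$$O\big(n^{-\alpha}+n^{-1/2}m^{1/2-\alpha}\big)=O(\psi_\alpha(n)).$$
Optimality follows from Theorem 3(c), applied with $(1-\delta)/2$ in place of $\delta$. $\square$

## 5. EXAMPLES

**The scaled and translated sphere.** Let $g(r)=c+\lambda\min(r,R)^p$ take values in $[0,1]$, with $\lambda,p>0$. The interval $[5,6]$ is a ramp of fixed positive height, so Lemma 2 gives $\epsilon_g(m)=O(m^{-1/2})$. Corollary 9 then gives error $O(n^{-1/2})$ without knowledge of $c$, $\lambda$ or $p$. For $p=2$ and large noise, this is the rate observed in [5] for quadratic logistic regression, whereas the bound for R-EDA is $\tilde O(n^{-1/4})$. As in [3, 14], the gain comes from taking finite differences [11] far from the optimum.

**Transformations on which little is lost.** Theorem 3 is a worst-case statement. For $p=1$ and $c=0$, R-EDA attains $\tilde O(1/n)$ without tuning [5, 13]. There $\phi(r)$ behaves like $\sqrt r$, so the informative radii are always next to the optimum. For $\alpha=1$, our marked steps reproduce the same square-root profile, but move its tip to a new random radius in each generation.

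Since R-EDA and Algorithm 1 both return confidence regions, one can split the budget between them and keep the region of smaller diameter. This retains the guarantees of both.

## 6. CONCLUSION

In the model of Section 2, at fixed confidence, the worst-case errors are as follows.

| Error attainable when $g$ is known | Lower bound when $g$ is unknown | Error of one untuned algorithm |
|---|---|---|
| $O(n^{-\alpha})$, $\alpha>1/2$ | $\Omega\big(n^{-(4\alpha+1)/6}\log^{(2\alpha-1)/3}n\big)$ | $O\big(n^{-(4\alpha+1)/6}\log^{(2\alpha-1)/3}n\big)$ |
| $O(1/n)$ | $\Omega(n^{-5/6}\log^{1/3}n)$ | $O(n^{-5/6}\log^{1/3}n)$ |
| $O(1/n^2)$ | $\Omega(n^{-3/2}\log n)$ | $O(n^{-3/2}\log n)$ |

Both bounds have the same explanation. Finding a steep ramp of height $\eta$ means examining about $1/\eta$ levels, each at cost $\eta^{-2}\log n$. A budget of $n$ thus reaches $\eta\approx(\log n/n)^{1/3}$. At that height the available slope is $\eta^{1-2\alpha}$, and races on this slope give error $n^{-1/2}\eta^{2\alpha-1}$.

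Several questions remain. We have not optimized the dependence on $D$, and Grid is exponential in it. For one fixed instance, the lower bound is proved only along a subsequence of budgets. Finally, the upper bound uses spherical symmetry and access to every radius at which $g$ varies. It would be useful to know the corresponding rates for non-spherical level sets, or under the locality restrictions of [6]. For general strongly convex fitnesses, polynomially slower rates are unavoidable [9, 14].
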